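\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Elementary asymptotics for the META estimator of the invertible multivariate Hodrick-Prescott model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate Hodrick-Prescott model can be estimated by fitting scalar moving averages to aggregates of the data. Poloni \& Sbrana showed that this estimator, called META, is consistent when the model is invertible and the noises are i.i.d.\ with finite variances, and asymptotically normal when their fourth moments are finite. We give a short, self-contained proof. The covariance matrix of the sample is linear in two parameters, which makes the expected score explicit. Cutting the sample in two changes the inverse of this matrix by a term of bounded rank, which reduces the random part of the score to a sum of i.i.d.\ variables. No limit theorem for dependent sequences is needed. Under the same assumptions, the argument gives almost sure consistency, covers both the exact and the conditional Gaussian likelihood, and allows the constrained fits to range over the whole invertible region.
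\end{abstract}

\section{Introduction}
The filter of Hodrick \& Prescott (1997) is a standard tool for separating the trend of an economic series from its cycle. Its output depends on a signal-noise ratio, which becomes a matrix when several series are filtered together. Poloni \& Sbrana (2015) estimate this matrix by ``Moment Estimation Through Aggregation'' (META), a method that needs univariate likelihoods only. Their Theorem~1 states that, for an invertible model with i.i.d.\ noises, META is consistent if the variances are finite and asymptotically normal if the fourth moments are finite.

The difficulty is that the innovations of the aggregates are uncorrelated but in general not independent. The original proof works with these innovations. It evaluates the expected Hessian and obtains consistency, on a neighborhood of the true value, from the general theory of Ling \& McAleer (2010). It then shows that the influence of remote noises on the score decays geometrically, and concludes through Poloni \& Sbrana (2014), which rests on a central limit theorem of Peligrad \& Utev (2006). There is also a large general literature on Gaussian estimation, going back to Hannan (1973) and earlier. Dunsmuir (1979) treats signal-plus-noise models through frequency domain approximations of the likelihood. Francq \& Zako\"{\i}an (1998) and Norlyk (2026) work in the time domain, assuming strong mixing and more than four moments for normality; the latter reaches the exact likelihood through a uniform Baxter inequality.

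Here we treat the likelihood as a single quadratic form and use two facts of linear algebra. First, the model covariance matrix is linear in the parameters. The expected score is therefore, up to $O(1/N)$ for a sample of size $N$, a Gram matrix times the parameter error, and one formula yields both consistency and normality. Second, each cut of the sample changes the matrices involved by a term of bounded rank. The random part is therefore close to a sum of i.i.d.\ variables, to which the classical strong law and central limit theorem apply. Decay rates, the ergodic theorem, dependent central limit theorems and the general theory of extremum estimators all drop out.

The ingredients have a long history. The form of the likelihood equations under a linear covariance structure is taken from Anderson (1973). Blocks separated by gaps are Bernstein's device, used by Hoeffding \& Robbins (1948). Discarding terms of low rank is common in the spectral analysis of Toeplitz matrices (see Tilli (1998), Tyrtyshnikov (2001)). The variance bound for quadratic forms (cf.\ Whittle (1960)) and the proof of a strong law by squares and truncation are classical. The diagonalization in Section~2 and the final use of the Cram\'er-Wold device and the delta method follow Poloni \& Sbrana (2014, 2015). Our contribution is to combine these tools into a direct proof.

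Section~2 derives the closed forms that we need, Section~3 states the theorem, and the Appendix proves it.

\section{Theoretical results}
Consider the $d$-dimensional model
\begin{equation}\label{model}
y_t=\mu_t+\epsilon_t,\qquad \mu_{t+1}=\mu_t+\beta_t,\qquad \beta_{t+1}=\beta_t+\xi_t,
\end{equation}
where the vectors $Y_t=(\epsilon_t',\xi_t')'$ are i.i.d.\ with mean zero and finite, block diagonal covariance matrix $\Sigma_\epsilon\oplus\Sigma_\xi$. The data are the second differences
\[
z_t=(1-L)^2y_t=\xi_{t-2}+\epsilon_t-2\epsilon_{t-1}+\epsilon_{t-2},\qquad t=1,\dots,N,
\]
where $L$ is the lag operator. Their autocovariance generating function is
\begin{equation}\label{acgf}
\Gamma(L)=b_1(L)\Pi_1+b_2(L)\Pi_2,\qquad \Pi_1=\Sigma_\xi,\quad \Pi_2=\Sigma_\xi+16\Sigma_\epsilon,
\end{equation}
with $b_2(L)=(1-L)^2(1-L^{-1})^2/16$ and $b_1=1-b_2$. Note that $b_2(e^{\iu\phi})=\sin^4(\phi/2)$.

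The model is \emph{invertible} if
\begin{equation}\label{fact}
\Gamma(L)=\Theta(L)\,\Omega\,\Theta(L^{-1})',\qquad \Theta(L)=I+\Theta_1L+\Theta_2L^2,
\end{equation}
where $\Omega$ is positive definite and $\det\Theta$ has no zeros in the closed unit disc. Such a factorization is unique, because $\eta_t=\Theta(L)^{-1}z_t$ must be the one-step linear prediction error of $z_t$, with $\Omega=\var\eta_t$ and $\Theta_k\Omega=\E z_t\eta_{t-k}'$. Setting $L=1$ shows that in an invertible model $\Pi_1$, and hence $\Pi_2$, is positive definite.

\subsection{The univariate case}
Call a scalar pair $(\theta,\omega)$ \emph{admissible} if $\omega>0$, the real polynomial $\theta(L)=1+\theta_1L+\theta_2L^2$ has no zeros in the closed unit disc, and
\begin{equation}\label{constraint}
\theta_2=-\theta_1/(4+\theta_1).
\end{equation}
These are the invertible constrained MA(2) models that META fits. We put their known relation to the structural parameters (see McElroy (2008)) in a convenient form.

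\begin{Proposition}\label{scalar}
The equation
\begin{equation}\label{scalarfact}
\omega\,\theta(L)\theta(L^{-1})=p_1b_1(L)+p_2b_2(L)
\end{equation}
defines a bijection between admissible pairs and points $p\in\mathcal P=(0,\infty)^2$. The pair is the smooth function of $p$ given by
\[
\theta_1=u-2,\quad \theta_2=\frac{2-u}{2+u},\quad \omega=\frac{p_1(2+u)^2}{u^4},\qquad u=\sqrt8\,\bigl(1+\sqrt{p_2/p_1}\bigr)^{-1/2}.
\]
\end{Proposition}
\begin{proof}
Put $u=2+\theta_1$. Under \eqref{constraint} we have $\theta_2=\frac{2-u}{2+u}$, $\theta(1)=\frac{u^2}{2+u}$ and $\theta(-1)=\frac{8-u^2}{2+u}$. The usual root conditions $\abs{\theta_2}<1$, $\theta(\pm1)>0$ thus read $0<u<\sqrt8$. Since \eqref{constraint} says that $\theta_1(1+\theta_2)=-4\theta_2$, the left side of \eqref{scalarfact} is a combination of $1$ and $b_2$, hence of $b_1$ and $b_2$. Taking $L=\pm1$ gives $p_1=\omega\theta(1)^2$ and $p_2=\omega\theta(-1)^2$. Hence $\sqrt{p_2/p_1}=8/u^2-1$, which takes each positive value exactly once.
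\end{proof}

\subsection{The multivariate case}
\begin{Proposition}\label{vector}
For any positive definite $\Pi_1,\Pi_2$, the function $b_1\Pi_1+b_2\Pi_2$ has an invertible factorization \eqref{fact}, with
\begin{gather*}
\Theta_1=U-2I,\qquad \Theta_2=(2I-U)(2I+U)^{-1},\\
U=\sqrt8\;\Pi_1^{1/2}\Bigl(I+\bigl(\Pi_1^{-1/2}\Pi_2\Pi_1^{-1/2}\bigr)^{1/2}\Bigr)^{-1/2}\Pi_1^{-1/2}.
\end{gather*}
In particular, $(\Theta_1,\Theta_2)$ is a smooth function of $(\Pi_1,\Pi_2)$.
\end{Proposition}
\begin{proof}
Write $\Pi_1^{-1/2}\Pi_2\Pi_1^{-1/2}=W\diag(r_k)W'$ with $W$ orthogonal, and let $P=\Pi_1^{1/2}W$. Then $b_1\Pi_1+b_2\Pi_2=P\diag(b_1+r_kb_2)P'$. If $(\theta^{(k)},\omega_k)$ is the admissible pair of the point $(1,r_k)$, then \eqref{fact} holds with $\Theta(L)=P\diag(\theta^{(k)}(L))P^{-1}$ and $\Omega=P\diag(\omega_k)P'$. This gives the formulas. They are smooth because the square root is smooth on positive definite matrices.
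\end{proof}

\section{The META estimator}\label{sec:meta}
Let $e_1,\dots,e_d$ be the coordinate vectors, and let $\mathcal W$ consist of all $e_j$ and all $e_j+e_k$ with $j<k$. For $w\in\mathcal W$, form the aggregate $x=(w'z_1,\dots,w'z_N)'$. Let $S$ be the $N\times N$ matrix with ones just below the diagonal and zeros elsewhere. The Toeplitz matrices of $b_2$ and $b_1$ are
\[
B_2=\tfrac1{16}\bigl(6I-4(S+S')+S^2+(S')^2\bigr),\qquad B_1=I-B_2.
\]
They satisfy $0\preceq B_i\preceq I$ in the positive semidefinite order, since $0\le b_i\le1$ on the unit circle. With $B(p)=p_1B_1+p_2B_2$, equation \eqref{acgf} gives
\[
\var x=B(p^*),\qquad p^*=(w'\Pi_1w,\;w'\Pi_2w).
\]

By Proposition~\ref{scalar}, fitting an admissible MA(2) model to $x$ by Gaussian maximum likelihood means minimizing
\begin{equation}\label{lik}
\ell(p)=\frac1N\Bigl(\log\det V(p)+x'V(p)^{-1}x\Bigr),\qquad p\in\mathcal P.
\end{equation}
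For the \emph{exact} likelihood, $V(p)=B(p)$. For the \emph{conditional} likelihood, which sets the two presample innovations to zero, the residuals are $\theta(S)^{-1}x$ and $V(p)=\omega\,\theta(S)\theta(S)'$. Poloni \& Sbrana (2015) use the first in their application and the second in their proof, so we allow either. The estimator is computed in three steps.
\begin{enumerate}
\item For each $w\in\mathcal W$, let $\tilde p^{(w)}$ be a measurable choice of minimizer of \eqref{lik}. The minimum is taken over $\mathcal P$, or over any fixed subset of $\mathcal P$ that has $p^*$ in its interior.
\item For $i=1,2$, let $\tilde\Pi_i$ be the symmetric matrix with $w'\tilde\Pi_iw=\tilde p_i^{(w)}$ for all $w\in\mathcal W$, that is,
\[
(\tilde\Pi_i)_{jj}=\tilde p_i^{(e_j)},\qquad
(\tilde\Pi_i)_{jk}=\tfrac12\bigl(\tilde p_i^{(e_j+e_k)}-\tilde p_i^{(e_j)}-\tilde p_i^{(e_k)}\bigr)\quad(j\ne k).
\]
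\item Compute $\tilde\Theta_1,\tilde\Theta_2$ from $\tilde\Pi_1,\tilde\Pi_2$ by Proposition~\ref{vector}.
\end{enumerate}
If a minimum is not attained or some $\tilde\Pi_i$ is not positive definite, the estimator may be given any value.

\begin{Theorem}\label{main}
Suppose that model \eqref{model} is invertible, with i.i.d.\ centered noises $Y_t$ of finite covariance $\Sigma_\epsilon\oplus\Sigma_\xi$. Then, for either likelihood, almost surely the three steps are well defined for all large $N$ and $(\tilde\Theta_1,\tilde\Theta_2)\to(\Theta_1,\Theta_2)$. If moreover $\E\norm{Y_t}^4<\infty$, then $\sqrt N\,(\tilde\Theta_1-\Theta_1,\tilde\Theta_2-\Theta_2)$ converges in law to a centered normal distribution.
\end{Theorem}

Normal laws are allowed to be singular, as they must be here, since $\Theta_2$ is a function of $\Theta_1$.

This contains Theorem~1 of Poloni \& Sbrana (2015). They apply step~2 to the fitted autocovariances, which are fixed linear functions of $\tilde p^{(w)}$, so the result is the same. Their formula for step~3 is stated for positive definite $\Sigma_\epsilon$ and $\Sigma_\xi$, and agrees with ours by the uniqueness of \eqref{fact}. We show that $\tilde\Pi_i\to\Pi_i$ almost surely, so in their setting the estimates of $\Sigma_\epsilon$ and $\Sigma_\xi$ are eventually positive definite and need no regularization.

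\section{Conclusions}
For the invertible model with i.i.d.\ noises, the asymptotic theory of META follows from linear algebra and the limit theorems for i.i.d.\ sums. Second moments suffice for strong consistency and fourth moments for normality. The serial dependence of the data and the choice of initial values are both handled by counting ranks.

\appendix
\section{Proof of Theorem~\ref{main}}
We write $\norm{\cdot}$ for the Euclidean and operator norms and $\norm{\cdot}_F$ for the Frobenius norm. The letters $C$ and $c$ denote positive constants that depend neither on $N$ nor on the block length $m$ used below.

Say that a sequence of $qn\times qn$ matrices $A_n$, with $q$ fixed, \emph{splits} if
\[
\sup_n\norm{A_n}<\infty\qquad\text{and}\qquad \sup_{m,n}\,\rank\,(A_{m+n}-A_m\oplus A_n)<\infty.
\]
The sequences $I$, $S$ and $S'$ split. The property is clearly preserved by linear combinations and by $A_n\mapsto A_n\otimes M$ for a fixed square matrix $M$. It is also preserved by products, and by inversion if the inverses are bounded, because
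\[
AM-\bar A\bar M=(A-\bar A)M+\bar A(M-\bar M),\qquad A^{-1}-\bar A^{-1}=A^{-1}(\bar A-A)\bar A^{-1}.
\]
For a $dN\times dN$ matrix $M$, put $Q(M)=z'Mz-\E z'Mz$, where $z=(z_1',\dots,z_N')'$.

\begin{Lemma}\label{quad}
If $(A_N)$ splits, then $N^{-1}\tr A_N$ converges. If also $q=d$, then $Q(A_N)/N\to0$ almost surely, and $Q(A_N)/\sqrt N$ has a centered normal limit law when $\E\norm{Y_t}^4<\infty$.
\end{Lemma}
\begin{proof}
Fix $m$ and let $k=\lfloor N/(m+2)\rfloor$. At most $2k$ cuts turn $A_N$ into the direct sum of $k$ copies of $A_m\oplus A_2$ and a last block of order at most $q(m+1)$. Keep the copies of $A_m$, replace the other blocks by zero, and call the result $A_N^{(m)}$. Then
\begin{equation}\label{cut}
\norm{A_N-A_N^{(m)}}\le C,\qquad \rank\,(A_N-A_N^{(m)})\le C(N/m+m).
\end{equation}
As $\abs{\tr M}\le\norm M\rank M$, all limit points of $N^{-1}\tr A_N$ lie within $C/m$ of $\tr A_m/(m+2)$. Since $m$ is arbitrary, they coincide.

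Now let $q=d$, and assume for the moment that $\E\norm{Y_t}^4<\infty$. We have $z=DY$, where $Y$ stacks $Y_{-1},\dots,Y_N$ and $\norm D\le5$. Thus $z'Mz=\sum_{s,t}Y_s'H_{st}Y_t$, where $H$ is the symmetric part of $D'MD$. The terms with $s\le t$ are pairwise uncorrelated, because the $Y_t$ are independent and centered. Therefore
\begin{equation}\label{var}
\E\, Q(M)^2\le 2\,\E\norm{Y_t}^4\,\norm H_F^2\le C\norm M^2\rank M.
\end{equation}

\emph{Normal limit.} Since $z_t$ involves only $Y_{t-2},Y_{t-1},Y_t$, the gaps of length two make $Q(A_N^{(m)})$ a sum of $k$ i.i.d.\ variables. So $Q(A_N^{(m)})/\sqrt N$ tends in law to $\mathcal N(0,\sigma_m^2)$, and its $L^2$ norm tends to $\sigma_m$. By \eqref{cut} and \eqref{var}, its $L^2$ distance from $Z_N=Q(A_N)/\sqrt N$ is at most $C/\sqrt m$ for large $N$. It follows that $(\sigma_m)$ is a Cauchy sequence and that, for real $a$,
\[
\limsup_{N\to\infty}\,\abs[\big]{\E e^{\iu aZ_N}-e^{-a^2\sigma_m^2/2}}\le C\abs a/\sqrt m.
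\]
Letting $m\to\infty$ gives the normal limit.

\emph{Strong law.} Let $n$ be the largest square not exceeding $N$. Then $A_N-A_n\oplus0$ has rank at most $C\sqrt N$, and \eqref{var} gives
\[
\E\bigl(Q(A_{j^2})/j^2\bigr)^2\le Cj^{-2},\qquad \E\bigl((Q(A_N)-Q(A_n))/N\bigr)^2\le CN^{-3/2}.
\]
Both bounds are summable, so $Q(A_N)/N\to0$ almost surely. With second moments only, fix $\varepsilon\in(0,1)$. Truncating and centering $Y_t$ gives bounded i.i.d.\ centered vectors $\bar Y_t$ with $\E\norm{Y_t-\bar Y_t}^2\le\varepsilon^2$. What we have just proved applies to $\bar z=D\bar Y$, and
\[
N^{-1}\abs{z'A_Nz-\bar z'A_N\bar z}\le CN^{-1}\norm{Y-\bar Y}\bigl(\norm Y+\norm{\bar Y}\bigr).
\]
The mean and the almost sure limit of the right side are at most $C\varepsilon$, by Cauchy-Schwarz and the i.i.d.\ strong law. Let $\varepsilon\to0$.
\end{proof}

We now fix $w$ and turn to the likelihood. The matrix $B(p)-\omega\theta(S)\theta(S)'$ is the covariance contributed by the two presample innovations of the MA(2) model. It is positive semidefinite and vanishes outside the leading $2\times2$ corner. Hence, for both likelihoods,
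\begin{equation}\label{sandwich}
\omega\,\theta(S)\theta(S)'\preceq V(p)\preceq B(p),
\end{equation}
and $V(p)=B(p)$ outside that corner. Writing $\theta(L)=(1-\rho_1L)(1-\rho_2L)$ with $\abs{\rho_j}<1$, we get $\norm{\theta(S)^{-1}}\le\prod_j(1-\abs{\rho_j})^{-1}$, which bounds $V^{-1}$. Moreover, $V$ is a polynomial in $S$ and $S'$ whose coefficients are smooth in $p$ and independent of $N$. Since $\partial_i(V^{-1})=-V^{-1}(\partial_iV)V^{-1}$, it follows that \emph{$V$, $V^{-1}$ and each of their derivatives in $p$ split, and are bounded uniformly in $N$ on compact subsets of $\mathcal P$.}

Define the random part of the likelihood, its gradient at $p^*$, and a $2\times2$ Gram matrix:
\begin{gather*}
R(p)=\ell(p)-\E\ell(p)=N^{-1}Q\bigl(V(p)^{-1}\otimes ww'\bigr),\qquad g=\nabla R(p^*),\\
G_{ij}(p)=N^{-1}\tr\bigl(V(p)^{-1}B_iV(p)^{-1}B_j\bigr).
\end{gather*}
By Lemma~\ref{quad}, at any fixed $p$ the function $R$ and each of its derivatives tend to zero almost surely; in particular $g\to0$. By the same lemma, $G(p^*)$ has a limit $G_*$.

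\begin{Lemma}\label{score}
Let $K\subset\mathcal P$ be a compact rectangle containing $p^*$. Then $G(p)\succeq cI$ on $K$ for $N\ge2$. Almost surely, uniformly for $p\in K$,
\begin{equation}\label{key}
\nabla\ell(p)=g+\bigl(G(p)+o(1)\bigr)(p-p^*)+O(1/N).
\end{equation}
\end{Lemma}
\begin{proof}
For $h\in\mathbb R^2$, the matrix $B(h)$ has entries $(5h_1+3h_2)/8$ on the diagonal and $(h_1-h_2)/4$ next to it. Hence
\[
h'G(p)h=\frac{\norm{V^{-1/2}B(h)V^{-1/2}}_F^2}{N}\ge\frac{\norm{B(h)}_F^2}{N\norm V^2}\ge c\norm h^2.
\]
Since $\E xx'=B(p^*)$, differentiation gives
\[
\partial_i\,\E\ell(p)=N^{-1}\tr\Bigl(V^{-1}(\partial_iV)V^{-1}\bigl(V-B(p^*)\bigr)\Bigr).
\]
Up to bounded matrices of rank at most two, $\partial_iV$ equals $B_i$ and $V-B(p^*)$ equals $B(p-p^*)$. Thus $\nabla\E\ell(p)=G(p)(p-p^*)+O(1/N)$.

The third derivatives of $R$ are at most $C(1+\norm x^2/N)$ in modulus on $K$, and this is almost surely bounded by Lemma~\ref{quad}. So the functions $\nabla^2R$ are almost surely equicontinuous. They tend to zero on a countable dense subset of $K$, hence uniformly. Therefore $\nabla R(p)=g+o(1)(p-p^*)$, and adding the two gradients gives \eqref{key}.
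\end{proof}

The last lemma serves only to admit noncompact parameter sets. It can be skipped if, as in the original proof, the search is confined to a small neighborhood of $p^*$.

\begin{Lemma}\label{global}
There is a compact rectangle $K\subset\mathcal P$ that, almost surely, contains $\{p\in\mathcal P:\ell(p)\le\ell(p^*)\}$ for all large $N$.
\end{Lemma}
\begin{proof}
Let $s=p_i$ be the larger coordinate of $p$, and suppose that the other is at most $\tau s$, where $0<\tau\le1$. Then $B(p)\preceq s(B_i+\tau I)$. Also $6\omega\ge\omega(1+\theta_1^2+\theta_2^2)=(5p_1+3p_2)/8$, so $\omega\ge s/16$. Since $\det\theta(S)=1$, \eqref{sandwich} gives
\begin{equation}\label{lower}
\ell(p)\ge\log\frac{s}{16}+\frac{J_i(\tau)}{s}\ge\log\frac{J_i(\tau)}{16},\qquad J_i(\tau)=\frac{x'(B_i+\tau I)^{-1}x}{N}.
\end{equation}
By Lemma~\ref{quad} and $\var x\succeq cI$, for each fixed $\tau$ we have almost surely
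\[
\liminf_{N\to\infty}J_i(\tau)\ge c\lim_{N\to\infty}\frac{\tr\,(B_i+\tau I)^{-1}}{N}=\frac{c}{2\pi}\int_0^{2\pi}\frac{d\phi}{b_i(e^{\iu\phi})+\tau}.
\]
The equality holds because $B_i$ differs by rank at most four from the circulant matrix with eigenvalues $b_i(e^{2\pi\iu k/N})$. The integral is positive. It tends to infinity as $\tau\to0$, since $b_i$ is smooth, nonnegative and has a zero on the unit circle.

As $\E\ell(p^*)$ is bounded and $R(p^*)\to0$, there is a constant $\lambda$ such that, almost surely, $\ell(p^*)\le\lambda$ for large $N$. For large $N$, the first bound in \eqref{lower} with $\tau=1$ shows that $\ell(p)\le\lambda$ confines $s$ to a fixed interval $[s_0,s_1]\subset(0,\infty)$. The second bound, with a sufficiently small fixed $\tau$, shows that $\ell(p)\le\lambda$ forces $\min(p_1,p_2)>\tau s$. Take $K=[\tau s_0,s_1]^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
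Take $K$ from Lemma~\ref{global} and integrate \eqref{key} along the segment from $p^*$ to $p$. Almost surely, for large $N$ and all $p\in K$,
\[
\ell(p)-\ell(p^*)\ge\frac c4\norm{p-p^*}^2-\bigl(\norm g+C/N\bigr)\norm{p-p^*}.
\]
Since $g\to0$, the set $\{\ell\le\ell(p^*)\}$ is eventually compact and shrinks to $p^*$. Hence, almost surely, the minimizer $\tilde p$ of step~1 exists for large $N$, converges to $p^*$, and eventually satisfies $\nabla\ell(\tilde p)=0$. The derivatives of $G$ are uniformly bounded on $K$, so $G(\tilde p)\to G_*\succeq cI$. Evaluating \eqref{key} at $\tilde p$ now gives
\[
\sqrt N(\tilde p-p^*)=-\bigl(G_*+o(1)\bigr)^{-1}\sqrt N\,g+o(1).
\]

Let $w$ vary over $\mathcal W$. Each entry of $\sqrt N\,g^{(w)}$ has the form $Q(A_N)/\sqrt N$ for a sequence $(A_N)$ that splits, and so does every linear combination of these entries. If the fourth moments are finite, Lemma~\ref{quad}, the Cram\'er-Wold device and Slutsky's lemma show that the vectors $\sqrt N(\tilde p-p^*)$, for $w\in\mathcal W$, have a joint centered normal limit.

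Step~2 is a linear map that sends the true values $p^*$ to $(\Pi_1,\Pi_2)$. Thus $\tilde\Pi_i\to\Pi_i$ almost surely, and $\tilde\Pi_i$ is eventually positive definite. Step~3 is smooth by Proposition~\ref{vector}. Consistency follows by continuity, and asymptotic normality by the delta method.
\end{proof}

\end{document}
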